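# The Cost of Average Reward Optimization in Low-Dimensional Partially Observable Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of the best stochastic controller with $k$ internal states for a known linear predictive state reward process (PRP) of dimension $n$. Grinberg & Precup (2013) showed that, under ergodicity, the average reward is a rational function of degree $O(kn)$, and suggested that small dimension makes policy search effective. We show that $kn$ is the exponent of the cost of this search, up to a constant factor. For a rational model of description length $L$, the optimal value can be computed exactly in time $(kL)^{O(kn)}$, without ergodicity. Under the exponential time hypothesis, time $L^{\Omega(kn)}$ is needed even to tell an optimal value of at least $0.99$ from one of at most $0.01$. This holds with two actions and a growing observation alphabet, for all fixed $k\ge2$ and $n\ge52$ with $kn$ large enough. For POMDPs with $n$ hidden states, in contrast, constant accuracy takes polynomial time with an exponent independent of $k$ and $n$, provided the parameters have a polynomially bounded common denominator, as they do in our hard instances.

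## 1. Introduction

An agent that cannot see the state of its environment is often given a finite state controller, whose parameters are tuned to maximize reward. In partially observable Markov decision processes (POMDPs), finding the best stochastic controller is NP-hard (Vlassis et al., 2012). The closely related parameter synthesis problem for Markov chains is complete for the existential theory of the reals, and is polynomial when the number of parameters is fixed (see Junges et al., 2021). These results leave open the case of a small system and a small controller connected by many possible observations, where the number of parameters is large.

Linear predictive state representations (PSRs) (Littman et al., 2001) measure the size of a system by its dimension $n$, which can be far below its number of hidden states (Jaeger, 2000). Grinberg & Precup (2013) added linear rewards to this model. They proved that, under ergodicity, the average reward of a $k$-state controller is a rational function of degree $O(kn)$, and proposed exploiting this in global policy search. Müller & Montúfar (2022) refined the degree bounds and counted critical points for memoryless policies in POMDPs. However, general-purpose bounds based on degree are exponential in the number of policy parameters. Our aim is to determine how much a small value of $kn$ really buys.

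Section 4 contains our main results, which are lower bounds with exponent proportional to $kn$. Unconditionally, the optimal controllers can form $|\mathcal O|^{\Omega(kn)}$ separate connected components, where $\mathcal O$ is the observation set. Under the exponential time hypothesis (ETH), the running time has the same exponent. In a PRP, this remains true for the crudest approximation of the optimal value. In a POMDP with few hidden states it does not. Section 3 provides the matching upper bounds.

The table summarizes the running times. It assumes ETH, fixed $k\ge2$ and $n\ge52$ with $kn$ large enough, and parameters with a common denominator polynomial in the input length $L$.

| Model | Exact value | Constant accuracy |
|---|---|---|
| POMDP with $n$ hidden states | $L^{\Theta(kn)}$ | $L^{O(1)}$ |
| Linear PRP of dimension $n$ | $L^{\Theta(kn)}$ | $L^{\Theta(kn)}$ |

The closest earlier bounds concern partitioning vectors of dimension $d$ into $k$ groups. Algorithms with exponent $O(kd)$ are due to Inaba et al. (1994) and Onn & Schulman (2001), and Aviran & Onn (2002) give a lower bound for objectives presented by an oracle. Under ETH, Cohen-Addad et al. (2018) obtain exponent $\Omega(k)$ for clustering in fixed dimension, and Froese et al. (2025) obtain exponent $\Omega(d)$ for problems on zonotopes. Our reduction borrows the moment curve from the former and the encoding of constraints by piecewise linear functions from the latter, and makes the two exponents multiply. We know of no earlier tight bound for controllers in terms of $k$ and $n$. All proofs are in the appendix.

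## 2. Background and notation

The action set $\mathcal A$ and observation set $\mathcal O$ are finite, with $|\mathcal A|\ge2$. We write $[k]=\{1,\dots,k\}$. Algorithms are deterministic. We use ETH only through the following consequence: for some $\delta>0$, 3-colorability of graphs on $V$ vertices cannot be decided in time $O(2^{\delta V})$ (Impagliazzo et al., 2001).

### 2.1. Linear predictive state reward processes

A model of dimension $n$ consists of vectors $\mathbf p_0,\mathbf m_*,\mathbf r_a\in\mathbb R^n$ and matrices $\mathbf M_{ao}\in\mathbb R^{n\times n}$. For a history $h=a_1o_1\cdots a_to_t$, let $\mathbf M_h=\mathbf M_{a_to_t}\cdots\mathbf M_{a_1o_1}$. The probability of the observations of $h$, given its actions, is
$$\mathrm P(h)=\mathbf m_*^\top\mathbf M_h\mathbf p_0 .$$
The state after $h$ is $\mathbf p(h)=\mathbf M_h\mathbf p_0/\mathrm P(h)$, and the reward $R_t$ has conditional mean $\mathbf r_{a_t}^\top\mathbf p(h)$.

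States are bounded: $\|\mathbf M_h\mathbf p_0\|\le C\,\mathrm P(h)$ for some constant $C$. This holds when the coordinates are predictions of tests, as in a PSR, or probabilities of hidden states, as in a POMDP. It is preserved by a change of basis.

In a linear PRP, the mean reward must be a linear combination of predictions of tests. Our examples meet this requirement, and our algorithms do not need it. An algorithm receives a valid model with rational entries, of total length $L\ge n^2|\mathcal A||\mathcal O|$.

### 2.2. Finite state controllers

A controller has nodes $[k]$ and starts at node $1$. At node $q$ it takes action $a$ with probability $\psi(a|q)$, observes $o$, and moves to $q'$ with probability $\eta(q'|q,a,o)$. As in Amato et al. (2010), we use the variables
$$y_{qaoq'}=\psi(a|q)\,\eta(q'|q,a,o).$$
They range over a polytope $\mathcal Y\subset\mathbb R^P$, where $P=k^2|\mathcal A||\mathcal O|$.

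A joint state is a vector $\mathbf x=(\mathbf x_1,\dots,\mathbf x_k)\in\mathbb R^{kn}$, and the initial one is $\mathbf x^0=(\mathbf p_0,0,\dots,0)$. The evolution matrix and the reward vector are defined by
$$(\mathbf E(y)\mathbf x)_{q'}=\sum_{q,a,o}y_{qaoq'}\mathbf M_{ao}\mathbf x_q,\qquad \mathbf f(y)^\top\mathbf x=\sum_{q,a,o,q'}y_{qaoq'}\,\mathbf r_a^\top\mathbf M_{ao}\mathbf x_q .$$
Both are linear in $y$, and $\mathrm E[R_{t+1}]=\mathbf f(y)^\top\mathbf E(y)^t\mathbf x^0$. We set
$$J(y)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathrm E[R_t],\qquad J_k^*=\sup_{y\in\mathcal Y}J(y).$$
For an ergodic process, $J(y)$ is also the almost sure average reward.

## 3. Searching the space of controllers

In this section we assume that the vectors $\mathbf M_h\mathbf p_0$ span $\mathbb R^n$. Otherwise we restrict the model to their span, which takes polynomial time. The first lemma adapts the multichain equations of Hordijk & Kallenberg (1979).

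**Lemma 1.** *For every $y\in\mathcal Y$ the limit $J(y)$ exists. It equals $j$ if and only if there are $\boldsymbol\rho,\mathbf z\in\mathbb R^{kn}$ with*
$$\mathbf E(y)\boldsymbol\rho=\boldsymbol\rho,\qquad \boldsymbol\rho+\mathbf z-\mathbf E(y)\mathbf z=\mathbf x^0,\qquad \mathbf f(y)^\top\boldsymbol\rho=j. \tag{1}$$

For fixed $\boldsymbol\rho$ and $\mathbf z$, these are only $2kn+1$ linear equations in $y$, so little randomization is needed. Sparsity of this kind is familiar (Hansen, 2008), but it leaves exponentially many possibilities for the deterministic transitions. The next theorem removes most of them, using a generic linear objective as in Billera & Sturmfels (1992).

**Theorem 2.** *In time $(kL)^{O(kn)}$ one can list $P^{O(kn)}$ faces of $\mathcal Y$, each of dimension at most $2kn+1$, with the following property. Every $y\in\mathcal Y$ is joined to a listed face by a segment on which $J$ is constant.*

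On each listed face, the optimization problem has only $O(kn)$ variables.

**Corollary 3.** *For any model of dimension $n$:*

1. *In time $(kL)^{O(kn)}$ one can compute $J_k^*$ as an algebraic number, and an optimal controller if one exists.*
2. *For every $j$, the controllers with average reward at least $j$ form at most $(k|\mathcal A||\mathcal O|)^{O(kn)}$ connected components.*

## 4. Lower bounds for policy search

Both parts of Corollary 3 have the right exponent, already for POMDPs. In this section $k$ and $n$ are fixed, and multiplicative constants may depend on them.

**Theorem 4.** *Let $k\ge2$ and $n\ge13$. Consider POMDPs with two actions, at most $n$ hidden states and rewards in $\{0,1\}$ that are also linear PRPs.*

1. *There are such systems, with $|\mathcal O|$ arbitrarily large, whose optimal $k$-state controllers form $\Omega(|\mathcal O|^{kn/42})$ connected components.*
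2. *Under ETH there is an absolute constant $c>0$ such that, if $ckn\ge1$, no algorithm approximates $J_k^*$ within $L^{-8}$ on these systems in time $O(L^{ckn})$.*

The bound holds for each pair $(k,n)$ separately. In particular, it rules out an exponent of order $k+n$. The next theorem, our main result, removes the need for high accuracy.

**Theorem 5.** *Under ETH there are absolute constants $c,C>0$ such that the following holds. Fix $\varepsilon\in(0,1/2)$, $k\ge2$ and $n\ge52$ with $ckn\ge1$. No algorithm running in time $O(L^{ckn})$ distinguishes*
$$J_k^*\ge1-\varepsilon\qquad\text{from}\qquad J_k^*\le\varepsilon$$
*for linear PRPs of dimension at most $n$, with two actions and rewards in $[0,1]$. This remains true when all parameters have a common denominator of at most $L^C$.*

### 4.1. Dimension compared with the number of hidden states

Theorem 5 has no counterpart for POMDPs with $n$ hidden states.

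**Theorem 6.** *Fix $k$, $n$ and $\varepsilon>0$. Consider a POMDP with $n$ hidden states and rewards in $[0,1]$, given by its hidden-state parameters, with least common denominator $D$. A $k$-state controller with average reward at least $J_k^*-\varepsilon$ can be found in time*
$$O\big((\log 2D)^{k^2n^2+kn}\,L^{C_0}\big),$$
*where $C_0$ is an absolute constant. If $D$ is polynomial in $L$, this is $O(L^{C_0+1})$.*

The proof combines the stability of Markov chains under relative perturbations (O'Cinneide, 1993) with a geometric grid, as in Papadimitriou & Yannakakis (2000). The two classes of systems obey the same degree bound, so degree alone does not determine the cost of approximate policy search.

### 4.2. The hard examples

We first describe a guessing game. Let $U$ be a list of affine functions $u(v)=u(0)+\sum_{i=1}^du_iv_i$ on $\mathbb R^d$, and let $G$ be a list of vectors in $\mathbb R^d$. Let $K$ be a positive integer at least $2d$ times the absolute value of every coefficient, including the constant terms. Extend the coordinates by $u_0=-\sum_{i=1}^d u_i$ and $g_0=0$, and let $\bar g$ be the mean of $g_0,\dots,g_d$.

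The actions are $0$ and $1$. The observations are the entries of $U$, the entries of $G$, and the symbols *win* and *lose*. There are $d+6$ hidden states, and a round lasts four steps.

1. From the initial state Start, emit a uniformly random $u\in U$. Move to state $i\in\{0,\dots,d\}$ with probability $(1+u_i/K)/(d+1)$.
2. From state $i$, emit a uniformly random $g\in G$. Move to state $+$ with probability $\frac12\big(1+(g_i-\bar g)/K\big)$, and otherwise to state $-$.
3. Action $1$ sends $+$ to Win and $-$ to Lose. Action $0$ leads to Win or Lose with equal probability. The outcome is observed, and entering Win pays reward $1$.
4. Repeat the last observation and return to Start.

All other rewards are $0$. The probability of being in Win is the prediction that *win* comes next and is followed by a symbol of $U$. Hence this POMDP is a linear PRP.

In this game the controller compresses $u$ into one of $k$ nodes and then gives a binary answer to $g$. For a table of answers $b\in[0,1]^{[k]\times G}$, define
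$$v_q=\sum_{g\in G}b(q,g)\,g,\qquad F(b)=\sum_{u\in U}\max_{q\in[k]}u(v_q),\qquad \kappa=\frac1{2(d+1)K^2|U||G|}.$$

**Lemma 7.** *Each $k$-state controller determines a table $b$, continuously in its parameters. Given any past, its probability of winning the next round is at most*
$$\pi(b)=\tfrac12+\kappa\,\big(F(b)-F(0)\big).$$
*If $k\ge2$, every table $b$ arises from a controller that wins rounds independently with probability $\pi(b)$. In particular, $J_k^*=\frac14\max_b\pi(b)$.*

Each node can store $\Omega(d)$ variables of a constraint problem in its vector $v_q$. Given relations $\mathcal C_{\alpha\beta}\subseteq\{0,\dots,N-1\}^2$ for $\alpha,\beta\in[s]$, a *solution* is a choice of $A_1,\dots,A_s,B_1,\dots,B_s$ with $(A_\alpha,B_\beta)\in\mathcal C_{\alpha\beta}$ for all $\alpha,\beta$.

**Lemma 8.** *Fix $k\ge2$ and $m\ge1$, and let $s=\lfloor k/2\rfloor m$ and $d=2m+5$. Given relations as above with $N\ge2$, one can construct in time $O(N^3)$ lists with $|G|=O(N)$ and $N^2\le|U|=O(N^2)$. Their coefficients have magnitude $O(N^6)$ and denominators dividing $k!$. Moreover:*

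1. *$\max F=2s^2$ if a solution exists, and $\max F\le2s^2-2$ otherwise.*
2. *If every relation consists of all pairs of even numbers, then all maximizers of $F$ are $0/1$ tables, and there are at least $(N/2)^{2s}$ of them.*

These lemmas give Theorem 4. For Theorem 5 we must magnify a small difference in the winning probability. We use a rotating state, as in the probability clock of Jaeger (2000). Aaronson & Drucker (2011) showed that such a rotation detects arbitrarily small changes in the bias of a coin. Here the controller may vary the bias over time, so we add damping, which makes the test sound for every such variation.

Let $p\in[0,1]$, $\gamma\in(0,1/2]$ and $\varepsilon\in(0,1/2)$, and put
$$\omega=\varepsilon^2\gamma^2/56,\qquad \mu=\omega^2/\varepsilon .$$
The *amplified system* carries a register $\xi\in\mathbb R^2$, initially $e_1=(1,0)^\top$. At the end of a round with win indicator $X\in\{0,1\}$, the register is multiplied by
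$$\mathbf A_X=\begin{pmatrix}1-\omega^2&-\omega(X-p)\\ \omega(X-p)&1-\omega\end{pmatrix}.$$
Each step is, independently with probability $\mu$, replaced by a reset. A reset emits a new symbol $\top$ with probability $\xi_1^2$, and a new symbol $\bot$ otherwise. It then returns the system to Start with $\xi=e_1$. The old reward is replaced by the value of $\xi_1^2$ after each step.

**Lemma 9.** *The amplified system is a linear PRP of dimension at most $4(d+6)$, with rewards in $[0,1]$. For $k\ge2$, it has $J_k^*\ge1-\varepsilon$ if $\max_b\pi(b)=p$, and $J_k^*\le\varepsilon$ if $\max_b\pi(b)\le p-\gamma$.*

## 5. Conclusion and future work

The product $kn$, which bounds the degree of the average reward, also gives the exponent of exact policy search. Under ETH this exponent can be improved only by a constant factor, and for linear PRPs approximation does not help in the worst case.

Our lower bounds use a growing observation alphabet. Some alphabet must grow, since otherwise fixed $k$ leaves a fixed number of parameters. We have not matched the constants in the exponents, nor proved lower bounds for $k=1$ or the smallest dimensions. The systems of Theorem 5 reset with inverse polynomial probability, and the precise trade-off between mixing time and accuracy remains to be found.

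## Appendix

### A. Results used

In (T1) and (T2), we are given $\sigma$ polynomials in $\nu$ variables, of degree at most $\Delta\ge2$, with integer coefficients of at most $\lambda$ bits.

**(T1)** The polynomials realize at most $(\sigma\Delta)^{O(\nu)}$ sign patterns, which can be listed in time $(\sigma\Delta)^{O(\nu)}\lambda^{O(1)}$. Each pattern is realized at a point whose coordinates are roots of nonzero integer polynomials with coefficients of $\lambda(\sigma\Delta)^{O(\nu)}$ bits (Basu et al., 2006, Chapter 13).

**(T2)** Within the same time bound, one can compute the supremum of a coordinate over a set defined by equations and inequalities in these polynomials, and a maximizer if one exists (Basu et al., 2006, Section 14.2).

**(T3)** The common zero set of quadratic polynomials in $\mathbb R^\nu$ has at most $3^\nu$ connected components (Milnor, 1964).

**(T4)** Each entry of the Cesàro limit of an $S$-state Markov chain is a ratio of two sums of products of at most $S-1$ transition probabilities. The sums range over families of spanning forests that depend only on which transitions are nonzero (Leighton & Rivest, 1986).

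### B. Proofs for Section 3

**Proof of Lemma 1.** Write $\mathbf E=\mathbf E(y)$. Let $\mathbf x$ have $\mathbf M_h\mathbf p_0$ in one block and zero elsewhere. By boundedness of states, the norms of the blocks of $\mathbf E^t\mathbf x$ sum to at most $C\,\mathrm P(h)$. Such vectors span $\mathbb R^{kn}$, so the powers of $\mathbf E$ are bounded. Hence
$$\mathbb R^{kn}=\ker(\mathbf I-\mathbf E)\oplus\operatorname{range}(\mathbf I-\mathbf E),$$
and the first two equations of (1) have a solution. For any solution,
$$\sum_{t<T}\mathbf E^t\mathbf x^0=T\boldsymbol\rho+\mathbf z-\mathbf E^T\mathbf z .$$
Dividing by $T$ gives $J(y)=\mathbf f(y)^\top\boldsymbol\rho$. ∎

**Proof of Theorem 2.** Consider a linear function on $\mathcal Y$ with coefficients $W_{qaoq'}$, and put
$$S_{qao}=\arg\max_{q'}W_{qaoq'},\qquad \mathcal A_q=\arg\max_a\sum_o\max_{q'}W_{qaoq'} .$$
Its maximizers are the points that use only actions in $\mathcal A_q$ and successors in $S_{qao}$. Any choice of nonempty sets $\mathcal A_q$ and $S_{qao}$ defines a face in this way, of dimension
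$$\sum_q(|\mathcal A_q|-1)+\sum_q\sum_{a\in\mathcal A_q}\sum_o(|S_{qao}|-1). \tag{2}$$

Fix $y^*\in\mathcal Y$ and a solution $\boldsymbol\rho,\mathbf z$ of (1) for it. Define the linear map
$$\Lambda y=\big(\mathbf E(y)\boldsymbol\rho,\ \mathbf E(y)\mathbf z,\ \mathbf f(y)^\top\boldsymbol\rho\big)\in\mathbb R^{2kn+1}.$$
By Lemma 1, $J$ is constant on the polytope $\mathcal K=\{y\in\mathcal Y:\Lambda y=\Lambda y^*\}$.

For each face $\Phi$ of dimension above $2kn+1$, choose a nonzero vector $e_\Phi$ parallel to $\Phi$ with $\Lambda e_\Phi=0$. Let $\mathbf c(\tau)=(\tau,\tau^2,\dots,\tau^P)$. The finitely many polynomials $\mathbf c(\tau)^\top e_\Phi$ are nonzero, so we can fix a real $\tau$ that is a root of none of them.

Let $y'$ maximize $\mathbf c(\tau)^\top y$ over $\mathcal K$. By linear programming duality, there is $\mathbf v\in\mathbb R^{2kn+1}$ such that $y'$ maximizes $W^\top y$ over all of $\mathcal Y$, where
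$$W=\mathbf c(\tau)+\Lambda^\top\mathbf v .$$
Let $\Phi$ be the face of maximizers. If its dimension exceeded $2kn+1$, we would have $0=W^\top e_\Phi=\mathbf c(\tau)^\top e_\Phi$, a contradiction. The segment from $y^*$ to $y'$ lies in $\mathcal K$. It therefore suffices to list all faces $\Phi$ that can arise in this way.

The coordinates of $W$ are known polynomials of degree at most $P$ in the $4kn+2$ variables $(\boldsymbol\rho,\mathbf z,\mathbf v,\tau)$. Use (T1) to list the sign patterns of the differences $W_{qaoq'}-W_{qaoq''}$. Each pattern fixes the sets $S_{qao}$, and thus expresses each sum $\sum_o\max_{q'}W_{qaoq'}$ as a polynomial. For each pattern, apply (T1) again to the differences of these sums, which gives the possible sets $\mathcal A_q$.

Each application yields $P^{O(kn)}$ patterns in time $(kL)^{O(kn)}$. Finally, discard the faces for which (2) exceeds $2kn+1$. ∎

**Proof of Corollary 3.** Parametrize a listed face by the numbers $\psi(a|q)$ with $a\in\mathcal A_q$, together with the allowed $y_{qaoq'}$ for which $|S_{qao}|\ge2$. Every other coordinate of $y$ equals $0$ or some $\psi(a|q)$. By (2), this uses $O(kn)$ variables and $O(kn)$ linear constraints.

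Adding $\boldsymbol\rho,\mathbf z,j$ and the equations (1) gives $O(kn)$ constraints of degree at most two in $O(kn)$ variables. Apply (T2) to the coordinate $j$ on each face and take the best result. Theorem 2 shows that every value of $J$ is attained on a listed face, which proves part 1.

For part 2, add the lower bound on $j$ and replace each inequality by an equation with a squared slack variable. By (T3) and projection, the superlevel set has $2^{O(kn)}$ components within each listed face. By Theorem 2, every component of the superlevel set in $\mathcal Y$ meets a listed face. The count is the same in the parameters $(\psi,\eta)$, because $(\psi,\eta)\mapsto y$ is a closed continuous surjection with convex fibers. ∎

### C. Proofs of the lower bounds

**Proof of Lemma 7.** The extended coordinates $u_i$ sum to zero, and so do the numbers $g_i-\bar g$. Therefore
$$\mathrm P(+\mid u,g)=\frac12+\frac{u(g)-u(0)}{2(d+1)K^2}.$$
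Let
$$b(q,g)=\sum_{a,q'}\psi(a|q)\,\eta(q'|q,a,g)\,\psi(1|q').$$
This is the probability of action $1$ at step 3, given node $q$ after step 1 and observation $g$ at step 2.

Condition on the past at the start of a round, and let $e(q|u)$ be the probability of node $q$ after observing $u$. Given $u$ and $g$, the action at step 3 is independent of the hidden state. The winning probability is thus
$$\frac12+\kappa\sum_u\sum_qe(q|u)\big(u(v_q)-u(0)\big)\le\pi(b).$$

Conversely, given $b$, let node 1 play action $0$ and let all other nodes play action $1$. On observing $u$, move to a fixed node maximizing $u(v_q)$. On observing $g$ at node $q$, move to node 2 with probability $b(q,g)$, and otherwise to node 1. This controller attains $\pi(b)$ whatever the past. ∎

**Proof of Lemma 8.** Write $v=(\iota,x,w)\in\mathbb R^4\times\mathbb R^{2m}\times\mathbb R$, and let $\Gamma(t)=(t,t^2,t^3,t^4)$. The list $G$ consists of
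$$\big(\Gamma(t)-\Gamma(t-1),\,0,\,0\big)\quad(t\in[k]),\qquad (0,\,e_j,\,2i-1)\quad(j\in[2m],\ i\in[N-1]).$$
Since $F$ is convex, its maximum is attained at a $0/1$ table. Each $v_q$ is then a subset sum of $G$.

The first $i$ odd numbers sum to $i^2$. Hence every subset sum has
$$\iota_2\ge\iota_1^2,\qquad x\in\{0,\dots,N-1\}^{2m},\qquad w\ge\|x\|^2 .$$
Equality in the first inequality forces $\iota=\Gamma(\iota_1)$. Conversely, initial segments of the generators give $(\Gamma(t),x,\|x\|^2)$ for every $t\in[k]$ and every such $x$.

*Types.* Let $h=\lfloor k/2\rfloor$. The *left* types $1,\dots,h$ own the coordinates $x_1,\dots,x_m$. The *right* types $h+1,\dots,2h$ own $x_{m+1},\dots,x_{2m}$. If $k$ is odd, type $k$ owns no coordinates. Define
$$\chi_t(v)=-(\iota_2-2t\iota_1+t^2)-\sum_{j\text{ not owned by }t}x_j .$$
On subset sums, $\chi_t$ is a nonpositive integer. It is zero exactly when $\iota=\Gamma(t)$ and all coordinates $x_j$ not owned by $t$ vanish. We then say that $v$ has type $t$.

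Call a $0/1$ table *legal* if all $k$ types occur among $v_1,\dots,v_k$. Each type then occurs once, and we renumber so that $v_t$ has type $t$. The $s$ owned coordinates of the left vectors are the variables $A_\alpha$, and those of the right vectors are the variables $B_\beta$.

*Selecting one or two nodes.* For types $t,t'$, let $\Pi_{tt'}$ be the affine function of $\iota$ with
$$\Pi_{tt'}(\Gamma(\theta))=(\theta-t)^2(\theta-t')^2 .$$
Let $\ell$ be affine, and let $H$ be an integer exceeding $2|\ell|$ on all subset sums. On legal tables, the function $u=\ell-H\Pi_{tt'}$ contributes
$$\max_qu(v_q)=\max\{\ell(v_t),\ell(v_{t'})\}$$
to $F$. Taking $t=t'$, we can add to $F$ any affine function of a single $v_t$.

Next, suppose $A_\alpha$ is the coordinate $x_j$ of $v_t$ and $B_\beta$ is the coordinate $x_{j'}$ of $v_{t'}$. For $\varsigma=\pm1$ and an integer $i$, take
$$\ell(v)=x_j-\varsigma Nx_{j'}-i\,\frac{t'-\iota_1}{t'-t}.$$
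The contribution is $\max\{A_\alpha-i,\,-\varsigma NB_\beta\}$. Adding the affine term $\varsigma NB_\beta$ turns it into the hinge $(A_\alpha+\varsigma NB_\beta-i)_+$. By scaling $\ell$, we can add any nonnegative multiple of this hinge.

*Encoding the relations.* On the integers $|\zeta|\le N^2$, define
$$\varphi_{\alpha\beta\varsigma}(\zeta)=\zeta^2+\mathbf 1\big[\zeta=A+\varsigma NB\text{ for some }(A,B)\in\mathcal C_{\alpha\beta}\big].$$
Its second differences $c_i$ lie in $\{0,\dots,4\}$. On these integers it therefore equals an affine function plus $\sum_{|i|<N^2}c_i(\zeta-i)_+$.

Using one entry of $U$ for each hinge, including those with $c_i=0$, add $\varphi_{\alpha\beta\varsigma}(A_\alpha+\varsigma NB_\beta)$ to $F$ for all $\alpha,\beta,\varsigma$. The map $(A,B)\mapsto A+\varsigma NB$ is injective on $\{0,\dots,N-1\}^2$, and the cross terms cancel between the two signs. The total added is
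$$2s\sum_\alpha A_\alpha^2+2sN^2\sum_\beta B_\beta^2+2\,\mathrm{sat},$$
where $\mathrm{sat}$ counts the satisfied relations.

Now add $-\lambda_tw(v_t)$ for each $t\le2h$, with $\lambda_t=2s$ for left types and $\lambda_t=2sN^2$ for right types. On legal tables,
$$F(b)=2\,\mathrm{sat}-\sum_{t\le2h}\lambda_t\big(w(v_t)-\|x(v_t)\|^2\big). \tag{3}$$

*Forcing legality.* So far $U$ has $O(N^2)$ entries. Their coefficients, and their values on subset sums, are $O(N^4)$. Choose an integer $H'=O(N^6)$ larger than the sum of their maximum absolute values on subset sums, and append $H'\chi_t$ for every $t\in[k]$. This preserves (3) on legal tables and makes $F$ negative on all other $0/1$ tables. Part 1 and the size bounds follow.

*Isolated maximizers.* For the relations of part 2, the $\lceil N/2\rceil^{2s}$ solutions give distinct optimal tables. Every optimal $0/1$ table is legal and has all coordinates $x_j(v_q)$ even. Flipping one entry either makes one of these coordinates odd or changes $\sum_q\iota_1(v_q)$, which destroys legality. So no two optimal $0/1$ tables differ in exactly one entry.

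Suppose a maximizer had a fractional entry, and round its entries independently. By convexity, every outcome of positive probability would be optimal. Two such outcomes differ in exactly one entry, a contradiction. ∎

**Proof of Theorem 4.** Let $m=\lfloor(n-11)/2\rfloor$. The game built from Lemma 8 has $2m+11\le n$ hidden states, and
$$s\ge\frac k3\cdot\frac n{14}=\frac{kn}{42}.$$

For part 1, use the even relations. By Lemma 7, the optimal controllers map continuously onto the maximizers of $F$. These form a finite set of size at least $(N/2)^{2s}$. Since $|\mathcal O|=\Theta(N^2)$, the number of components is $\Omega(|\mathcal O|^s)$.

For part 2, take a graph on $V$ vertices. Pad it with isolated vertices and split it into $s$ groups of size $\lceil V/s\rceil$. Let $N=3^{\lceil V/s\rceil}$, and identify $\{0,\dots,N-1\}$ with the colorings of a group. Put $(A,B)$ in $\mathcal C_{\alpha\beta}$ when both of the following hold:

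- No vertex of group $\alpha$, colored by $A$, has the same color as an adjacent vertex of group $\beta$, colored by $B$.
- If $\alpha=\beta$, then $A=B$.

A solution exists exactly when the graph is 3-colorable.

Build the game with $s\le K=O(N^6)$, so that $\kappa=\Omega(N^{-15})$. Set
$$p=\tfrac12+\kappa\big(2s^2-F(0)\big),\qquad\gamma=2\kappa. \tag{4}$$
Since $|2s^2-F(0)|\le3K^2|U|$ and $d\ge7$, we have $p\in[0,1]$ and $\gamma\le1/2$. By Lemma 8, $\max\pi=p$ for a colorable graph, and $\max\pi\le p-\gamma$ otherwise.

The instance is built in time $O(N^3)$, and its length satisfies $N^2\le L=O(N^2\log N)$. For large $N$ we have $L^{-8}<\gamma/8$, so an approximation of $J_k^*$ within $L^{-8}$ decides colorability. If it took time $O(L^{ckn})$ with $ckn\ge1$, the total time would be
$$O(N^{3ckn})=O\big(2^{5cknV/s}\big)=O\big(2^{210cV}\big).$$
This contradicts ETH for $c\le\delta/210$. ∎

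**Proof of Lemma 9.** Write $\vartheta=\omega(X-p)$, so that $|\vartheta|\le\omega\le1/2$.

*Validity.* The diagonal entries of $\mathbf I-\mathbf A_X^\top\mathbf A_X$ are at least $\omega^2/2$ and $\omega$. Its off-diagonal entry has magnitude at most $\omega^2$. Since $\omega^3/2\ge\omega^4$, this matrix is positive semidefinite. Hence $\|\xi\|\le1$ always, and the reset probabilities are valid.

The register is determined by the observations. Take as the state the tensor product of the belief over hidden states with $(1,\xi_1^2,\xi_1\xi_2,\xi_2^2)$. It is bounded, has dimension $4(d+6)$, and all its unnormalized updates are linear. The reward is $1/\mu$ times the prediction that $\top$ is observed next. So the system is a linear PRP.

Call the number of steps since the last reset, or since the start, the *age*. Its distribution converges to $\mu(1-\mu)^t$, $t\ge0$, whose mean is at most $1/\mu$. Reset times are independent of the play. Given age $t$, the game has therefore run undisturbed for $\lfloor t/4\rfloor$ complete rounds, starting from $\xi=e_1$.

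*The case $\max\pi=p$.* Use the controller of Lemma 7 that wins independently with probability $p$. Then $\mathrm E[\mathbf A_X]=\operatorname{diag}(1-\omega^2,1-\omega)$. After $i$ rounds,
$$\mathrm E[\xi_1^2]\ge(\mathrm E[\xi_1])^2=(1-\omega^2)^{2i}\ge1-2i\omega^2 .$$
Averaging over the age gives $J\ge1-\omega^2/(2\mu)\ge1-\varepsilon$.

*The case $\max\pi\le p-\gamma$.* For any $k$-state controller, Lemma 7 shows that the conditional mean of $\vartheta$ in each round lies in $[-\omega,-\gamma\omega]$. Consider the quadratic form
$$Q(\xi)=\|\xi\|^2+\gamma\xi_1\xi_2,$$
whose eigenvalues lie in $[3/4,5/4]$. Expanding,
$$Q(\mathbf A_X\xi)-Q(\xi)\le\gamma\vartheta(\xi_1^2-\xi_2^2)-2\omega\xi_2^2-\gamma\omega\xi_1\xi_2+14\omega^2\|\xi\|^2 .$$
The last term covers two remainders. The entry $-\omega^2$ contributes at most $\frac52\omega^2\|\xi\|^2$ to the part that is linear in $\mathbf A_X-\mathbf I$. The quadratic part is at most $\frac{45}4\omega^2\|\xi\|^2$, because $\|\mathbf A_X-\mathbf I\|\le3\omega$.

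We have $\gamma|\xi_1\xi_2|\le(\gamma^2\xi_1^2+\xi_2^2)/2$. So the conditional mean of the first three terms is at most
$$-\tfrac12\omega\gamma^2\xi_1^2-\omega\xi_2^2\le-\tfrac12\omega\gamma^2\|\xi\|^2 .$$
Since $14\omega\le\gamma^2/4$, the conditional mean change of $Q$ is at most
$$-\tfrac14\omega\gamma^2\|\xi\|^2\le-\tfrac15\omega\gamma^2Q(\xi).$$
After $i$ rounds, then, $\mathrm E[\xi_1^2]\le\frac43(1-\omega\gamma^2/5)^i$. Averaging over the age gives
$$J\le\mu\cdot4\cdot\frac43\cdot\frac5{\omega\gamma^2}=\frac{80}{168}\,\varepsilon<\varepsilon .$$
∎

**Proof of Theorem 5.** By decreasing $\varepsilon$, assume that $1/\varepsilon$ is an integer. Apply the reduction of Theorem 4 with $\lfloor n/4\rfloor\ge13$ in place of $n$. Since $\lfloor n/4\rfloor\ge n/5$, this gives $s\ge kn/210$. Amplify the game using $p$ and $\gamma$ from (4).

By Lemma 9, the result has dimension at most $n$. It has $J_k^*\ge1-\varepsilon$ if the graph is colorable, and $J_k^*\le\varepsilon$ otherwise.

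The parameters have a common denominator $O(N^{C'})$ for an absolute constant $C'$. This is at most $L^{C'+1}$ for large $N$. The construction still takes time $O(N^3)$. An algorithm with running time $O(L^{ckn})$ would therefore decide colorability in time $O(2^{1050cV})$, contradicting ETH for $c=\delta/1050$. ∎

### D. Proof of Theorem 6

Assume that $1/\varepsilon$ is an integer, and let $S=kn$. Here $\mathbf E(y)$ is the transition matrix of an $S$-state Markov chain, so Lemma 1 holds without restricting the state space. Also $\mathbf f(y)\in[0,1]^S$. At a vertex of $\mathcal Y$, all entries of $(\mathbf E,\mathbf f)$ are multiples of $1/D^2$ in $[0,1]$.

We first show that extremely small entries are unnecessary. Choose a multiple $j_0$ of $\varepsilon$ with $J_k^*-\varepsilon\le j_0<J_k^*$, and a controller with value at least $j_0$. By Carathéodory's theorem, its pair $(\mathbf E,\mathbf f)$ is a convex combination of the pairs of at most $S^2+S+1$ vertices.

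Fix these vertices. Regard the convex weights and $\mathbf E,\mathbf f,\boldsymbol\rho,\mathbf z,j$ as unknowns, subject to this convex representation, the equations (1), and $j\ge j_0$. This is a feasible quadratic system. Its numbers of variables and constraints depend only on $S$, and its coefficients have $O(\log2D)$ bits.

By (T1) and Cauchy's bound on roots, it has a solution whose nonzero coordinates have magnitude at least $(2D)^{-C_1}$, where $C_1$ depends only on $S$ and $\varepsilon$. The weights in this solution give a controller $y^\circ$ with $J(y^\circ)\ge J_k^*-\varepsilon$. All nonzero entries of $\mathbf E(y^\circ)$ and $\mathbf f(y^\circ)$ are at least $(2D)^{-C_1}$.

Let $\theta=1-\varepsilon/(2S)$. Cover $[(2D)^{-C_1},1]$ by $O(\log2D)$ intervals $[\theta^{i+1},\theta^i]$, and add the singleton $\{0\}$. Assign one of these sets to each of the $S^2+S$ entries, in every possible way. For each assignment, use linear programming to find a point of $\mathcal Y$ whose entries lie in the assigned sets, if there is one. Evaluate the controllers found by solving (1), and return the best. This takes the stated time.

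One assignment contains the entries of $y^\circ$. The controller $y$ found for it has the same zero pattern, and its entries are within a factor $1/\theta$ of those of $y^\circ$. By (T4), each entry of its Cesàro limit is at least $\theta^{2(S-1)}$ times the corresponding entry for $y^\circ$. Consequently
$$J(y)\ge\theta^{2S}J(y^\circ)\ge J(y^\circ)-\varepsilon\ge J_k^*-2\varepsilon .$$
Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎
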